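# Information Flow under Unknown Measurement Noise: A Uniqueness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkatesh, Dutta and Grover defined when information about a message flows on an edge of a computational system, and proved that such edges form paths from input to output. Their definition admits "orphans", and it assumes noiseless recordings of all transmissions and memories. They asked for natural properties that single out one definition. We show that three suffice: existence of information paths, absence of orphans, and invariance under measurements that erase no dependence on the message. When transmissions occur at distinct times, exactly one observational definition has these properties. When transmissions may be simultaneous, we classify all that do. The definition needs one unconditional independence test per edge and no recording of memories. It is unchanged by unknown, correlated sensor noise. In contrast, the original definition degenerates under almost every level of Gaussian noise, whatever the distribution of the transmissions.

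## 1 Introduction

### 1.1 Motivation

Suppose a neuroscientist wants to know the route by which a stimulus reaches some area of the brain. The framework of [1] makes this question precise. It says which edges of a network carry information about a message $M$, and guarantees an unbroken path of such edges to every output that depends on $M$.

That guarantee is for an ideal observer. Real sensors add unknown noise, summarize many neurons in one number, and seldom see a neuron's internal state. Measurement effects are known to reverse conclusions drawn from Granger causality [5, 6]. Their effect on information flow was left open in [1, Secs. 7.1–7.2].

Two problems remain even for the ideal observer. Flow may leave an *orphan*, a node into which none has entered. Moreover, the properties offered to characterize the definition nearly restate it, as its authors point out when asking for more abstract ones [1, App. E].

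### 1.2 Our Goal and Approach

We ask which definitions give information paths, create no orphans, and return the same answer on the measurements as on the true transmissions. These requirements force the following rule:

> An edge carries flow if it reveals something about $M$ to an observer who has seen all the earlier edges that carry no flow.

Our main results are this uniqueness theorem (Theorem 3) and the classification behind it (Theorem 4). To exclude other definitions, we use interactive secret sharing to build a system on which each of them fails.

### 1.3 Related Work

The closest work is the sequel [2] to [1]. It considers pruning orphans and a definition based on counterfactual influence. The latter has paths and no orphans, but it is not observational, and [2] proves that no observational definition with the path property always agrees with it. Quantitative measures appear in [3, 4]. To our knowledge, none of these works gives a path guarantee under unknown noise, or a characterization of the kind proved here.

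Measurement error is known to disturb conditional independence; see [7] for linear models and [8] for Gaussian vectors. Geiger and Heckerman [9] related irrelevance under all conditioning sets to independent blocks, for regular Gaussian and strictly positive binary laws. Theorem 1 obtains such a block structure under Gaussian noise for arbitrary laws.

We borrow four ideas. Conditioning on a maximal ancillary statistic is classical [10]. Lemma 5 is the rectangle property of communication protocols [11]. Lemma 7 starts from the device of sharing a secret separately for each authorized set [12]. Identity (3) is the covariance equation of stochastic localization [13].

### 1.4 Outline of the Paper

Section 2 gives the model. Section 3 states the properties, tests some candidates, and presents the definition. Section 4 proves uniqueness. Section 5 treats inference, Section 6 gives examples, and Section 7 discusses limitations.

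## 2 The Computational System and Its Record

All random variables take values in standard Borel spaces. The message $M$ is not constant, and $\perp$ denotes independence.

**Definition 1 (Computational system).** There are finitely many *units* and finitely many times $0,1,\dots$. Unit $v$ at time $t$ is the *node* $v_t$. An edge of time $t$ leads from a node of time $t$ to a node of time $t+1$. The self-edge $(v_t,v_{t+1})$ is the memory of $v$.

The transmissions $X(\mathcal Q(v_t))$ on the edges leaving $v_t$ are a function of its incoming transmissions and an intrinsic variable $W(v_t)$. Certain nodes of time $0$, the *input nodes*, may also use $M$. The message and the intrinsic variables are mutually independent.

This is the model of [1], except that we delete silent edges and allow parallel edges between different units. Parallel edges matter only for simultaneous transmissions.

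**Definition 2 (Record).** A *record* is a list of edges, indexed by $[n]=\{1,\dots,n\}$, with times $t_1\le\dots\le t_n$ and transmissions $X=(X_1,\dots,X_n)$. It is *complete* if it includes every edge between different units. Self-edges may be included or omitted. Its *independence pattern* is
$$\Delta(X)=\{S\subseteq[n]: M\perp X_S\}.$$

The pattern contains $\emptyset$ and all subsets of its members. We write $S_{<t}$, $S_t$ and $S_{\le t}$ for the parts of $S$ with the indicated times, and $S+k$ for $S\cup\{k\}$.

**Definition 3 (Measurement).** A *measurement* of $X$ is a list $Y_k=h_k(X_k,\xi)$, where $\xi\perp(M,X)$. Always $\Delta(X)\subseteq\Delta(Y)$. The measurement is *faithful* if equality holds.

A faithful measurement may weaken a dependence on $M$ arbitrarily, provided that it does not erase it. Section 5.1 shows that the usual sensor models are faithful.

## 3 Defining Information Flow

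### 3.1 Three Intuitive Properties

A *definition of flow* assigns a set $F(X)\subseteq[n]$ of *flagged* edges to each list of times and each joint law of $(M,X)$. Like the definition in [1], it is observational and does not consult the wiring.

A node is *reached* if some directed path from an input node to it uses only flagged edges and unrecorded self-edges. Input nodes count as reached.

**Property 1 (Information paths).** In every system with a complete record, each node whose outgoing transmissions depend on $M$ is reached.

**Property 2 (No orphans).** In every system with a complete record, each flagged edge leaves a reached node.

**Property 3 (Invariance under measurement).** If $Y$ is a faithful measurement of $X$, then $F(Y)=F(X)$.

When all memories are recorded, the first two are the notions studied in [1]. In that case Property 2 also implies the Broken Telephone property of [1].

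### 3.2 Candidates and Counterexamples

**Candidate Definition 1.** Flag $k$ if $I(M;X_k)>0$.

**Candidate Definition 2 ($M$-information flow [1]).** Flag $k$ if $I(M;X_k\mid X_S)>0$ for some set $S$ of edges of time $t_k$.

**Candidate Definition 3.** Flag $k$ if $I(M;X_k\mid X_S)>0$ for some $S\subseteq[k-1]$.

**Counterexample 1.** Let $M$ and $Z$ be independent fair bits, held by units $A$ and $C$ respectively. At time $0$, $C$ sends $Z$ to $A$. At time $1$, $A$ sends $M\oplus Z$ to $B$. At time $2$, $C$ sends $Z$ to $B$, which then decodes $M$. Memories are unrecorded.

Candidates 1 and 2 flag nothing, so they violate Property 1. Candidate 3 flags the second copy of $Z$, so it violates Property 2. Recording the memories restores the path for Candidate 2, but makes $C$ an orphan. ∎

Candidate 2 also violates Property 3. We can say exactly what noise does to it.

**Theorem 1 (Conditional independence under noise).** *Let $M$, $V$ and $X_i\in\mathbb R^{d_i}$, $i\in[k]$, have any joint law. Let $Y_i=X_i+\xi_i$, where the $\xi_i\sim\mathcal N(0,\Sigma_i)$ are independent of each other and of $(M,V,X)$. For almost every tuple of positive definite matrices $\Sigma_i$,*
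$$M\perp V\mid Y\iff (M,X_I)\perp(V,X_J)\ \text{ for some partition }[k]=I\sqcup J.$$
*The parts may be empty. If $V$ is a vector, independent Gaussian noise may also be added to it on the left.*

**Corollary 2.** *Measure the edges of a system with vector-valued transmissions in this way. For almost all noise covariances:*

*(a) Candidate 2 flags an edge $e$ of time $t$ if and only if the edges of time $t$ have no partition $I\sqcup J$ with $e\in J$ and $(M,X_I)\perp X_J$.*

*(b) The Markov test for hidden nodes [1, Prop. 11] reports a hidden node at time $t$ whenever the transmissions of time $t+1$ depend on $M$.*

The proofs are in Appendix A. By (a), an edge escapes being flagged only if it lies in a block independent of the message and of all other simultaneous edges. For instance, let $X_1=2M+Z$ and $X_2=Z$ be simultaneous, with $M$ and $Z$ independent fair bits. Edge $2$ has no $M$-information flow, but acquires it under almost every noise level.

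### 3.3 Primary Information Flow

In Counterexample 1, the second copy of $Z$ looks informative only when we condition on $M\oplus Z$, which already carries the message. We therefore condition only on edges that do not.

**Definition 4 (Primary flow).** Set $N^{(0)}=\emptyset$. For $k=1,\dots,n$:

- If $N^{(k-1)}+k\in\Delta(X)$, set $N^{(k)}=N^{(k-1)}+k$.
- Otherwise, say that $k$ has *primary flow*, and set $N^{(k)}=N^{(k-1)}$.

We call $N=N^{(n)}$ the *background*.

Equivalently, $k$ has primary flow when $I(M;X_k\mid X_{N^{(k-1)}})>0$. Note that $N^{(k)}$ is maximal among the members of $\Delta(X)$ contained in $[k]$.

## 4 Properties of Information Flow

### 4.1 Uniqueness and Classification

**Theorem 3 (Uniqueness).** *Primary flow satisfies Properties 1–3. On records with distinct times:*

*(a) every definition satisfying Properties 1–3 equals primary flow;*

*(b) every definition satisfying Properties 1 and 3 flags all edges with primary flow.*

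We derive this from a classification that also covers simultaneous transmissions.

**Definition 5 (Idle edges and closed sets).** Fix the times and a pattern $\Delta$. An edge $g$ of time $t$ is *idle over* $T\subseteq[n]$ if
$$S\in\Delta\ \text{ and }\ T_{<t}\subseteq S\subseteq[n]_{\le t}\quad\Longrightarrow\quad S+g\in\Delta.$$
The set $T$ is *closed* if it contains every edge that is idle over it.

Idleness at time $t$ depends on $T$ only through $T_{<t}$. We may therefore form the *closure* of a set by going through the times in order and adding the idle edges.

**Theorem 4 (Classification).** *Let $F$ satisfy Property 3.*

*(a) $F$ satisfies Property 2 if and only if its unflagged set is always closed.*

*(b) $F$ satisfies Property 1 if and only if its unflagged set is always contained in a closed member of $\Delta(X)$.*

*Hence $F$ satisfies both if and only if its unflagged set is always a closed member of $\Delta(X)$.*

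*Proof outline.* A non-input unit whose past communication lies in $T$ can send only edges that are idle over $T$ (Lemma 5). This gives sufficiency. For necessity, Property 3 lets us replace a record by any other with the same pattern (Lemma 6). We then realize that pattern in a system where prescribed idle edges are sent by a unit that receives no flagged edge (Lemma 7).

**Lemma 5 (Screening).** *Let $H=\{v_r,\dots,v_t\}$ be consecutive nodes of one unit, none an input node. Let $\partial H$ be the edges of time less than $t$ with exactly one end in $H$. For every set $S\supseteq\partial H$ of edges of time at most $t$,*
$$M\perp X(\mathcal Q(v_t))\mid X_S.$$

*Proof.* Let $a$ consist of the intrinsic variables of $H$. Let $b$ consist of $M$ and all other intrinsic variables. Let $\Pi_s$ be the transmissions on $\partial H$ before time $s$. By induction on $s\le t$, a transmission of time $s$ is a function of $(a,\Pi_s)$ if its sender is in $H$, and of $(b,\Pi_s)$ otherwise.

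A relation $a\perp b\mid\Pi$ is preserved when we append to $\Pi$ a function of $(a,\Pi)$ or a function of $(b,\Pi)$. Starting from $a\perp b$, we obtain $a\perp b\mid\Pi_t$, and then $a\perp b\mid X_S$. Finally, $X(\mathcal Q(v_t))$ is a function of $(a,\Pi_t)$. ∎

**Lemma 6.** *Let $F$ satisfy Property 3. If two records have the same times, the same law of $M$ and the same pattern, then $F$ agrees on them.*

*Proof.* Couple the records $X$ and $X'$ so that they are conditionally independent given $M$, and put $X''_k=(X_k,X'_k)$. For $S$ in the common pattern, the law of $X''_S$ given $M$ is a product of two laws that do not depend on $M$. For any other $S$, already $X_S$ depends on $M$. So $X''$ has the same pattern, and $X$ and $X'$ are both faithful measurements of it. ∎

**Lemma 7 (Realization).** *Fix the times, a pattern $\Delta$ and the law of $M$. Let $[n]=U\sqcup G\sqcup O$, and suppose that every edge of $G$ is idle over $T=U\cup G$. There is a system with units $A,B,C$ and sole input node $A_0$, having a complete record with these times and this pattern, in which:*

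- *the edges of $U$ go from $A$ to $B$;*
- *the edges of $G$ go from $B$ to $A$;*
- *the edges of $O$ go from $A$ to $C$.*

*Each unit keeps everything it has seen or generated in its unrecorded memory.*

*Proof.* Identify $M$ with an element of $\mathbb R/\mathbb Z$ through a Borel injection. For each $D\notin\Delta$ we construct a protocol such that

1. the transmissions on $D$ determine $M$;
2. the transmissions on each $S\in\Delta$ are independent of $M$.

We then run all these protocols side by side with independent randomness. They are conditionally independent given $M$, so the resulting pattern is exactly $\Delta$.

*Setup.* A *pad* is a fresh uniform element of $\mathbb R/\mathbb Z$, drawn by the sender of the edge that carries it. To *agree on a key over* $R\subseteq T$, place an additional pad on each edge of $R$ and take their sum. Both $A$ and $B$ know the key once these edges have been delivered. Different keys use different pads.

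Adding idle edges one at a time shows that, for every time $s$,
$$T_{<s}\subseteq S\subseteq[n]_{\le s}\ \text{ and }\ S\notin\Delta\quad\Longrightarrow\quad S\setminus G_s\notin\Delta.\tag{1}$$

Fix $D\notin\Delta$, and let $\tau$ be its last time. Let $s$ be the least integer such that
$$D\cap O\subseteq[n]_{\le s}\quad\text{and}\quad(D\cap O)\cup T_{\le s}\notin\Delta.\tag{2}$$
Then $0\le s\le\tau$.

*Case I: $s=\tau$.* Put $D'=D\setminus G_s$. By (1), $D'\cup T_{<s}\notin\Delta$. Hence $D'$ contains an edge $j$ of time $s$, since otherwise (2) would hold at $s-1$. This edge is sent by $A$.

Each edge of $D'\setminus\{j\}$ carries a pad. Each edge of $D\cap G_s$ carries its own key, agreed over $T_{<s}$. Unit $A$ knows all these values at time $s$, and sends $M$ minus their sum on $j$. This gives condition 1.

Let $S\in\Delta$. Only $j$ involves $M$, so assume $j\in S$. It suffices to find a pad that masks the value on $j$ and appears nowhere else in $S$.

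If $S$ omits an edge of $D'$, use the pad on that edge. Otherwise $D'\subseteq S$. Then $S$ omits some $g\in D\cap G_s$, because $D\notin\Delta$. It also omits some $i\in T_{<s}$, because $D'\cup T_{<s}\notin\Delta$. Use the pad that $i$ contributes to the key of $g$.

*Case II: $s<\tau$.* Put $R=T_{\le s}\setminus G_s$ and $D^*=(D\cap O)\cup R$. By (1) and (2), $D^*\notin\Delta$. By minimality of $s$, it contains an edge $j$ of time $s$. All its edges of that time are sent by $A$.

In a first stage, each edge of $D^*\setminus\{j\}$ carries a pad, and $j$ carries $M$ minus their sum. Every proper subset of these values is independent of $M$. Let $\kappa$ be the sum of the first-stage values on $R$. Both $A$ and $B$ know $\kappa$ at time $s+1$.

A second stage shares $\kappa$ over $D\cap T$. Choose $\ell\in D$ of time $\tau$; by (2), $\ell\in T$. Every other edge of $D\cap T$ carries a new pad if its time is at most $s$, and otherwise its own key agreed over $R$. The sender of $\ell$ knows all these values, and sends $\kappa$ minus their sum. The first-stage values on $D\cap O$ and the second-stage values on $D\cap T$ add up to $M$. This gives condition 1.

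Let $S\in\Delta$. Suppose first that $S$ omits an edge of $D\cap O$. Its transmissions are then functions of the remaining first-stage values and of independent pads. So they are independent of $M$.

Otherwise $S$ omits an edge of $R$, because $D^*\notin\Delta$, and an edge $i$ of $D\cap T$, because $D\notin\Delta$. In the second stage only $\ell$ involves $\kappa$. If $\ell\in S$, its value is masked by a pad appearing nowhere else in $S$. This is either the second-stage pad on $i$, or a pad of the key of $i$ carried by an edge of $R\setminus S$. Thus all that $S$ sees of the second stage, including key agreement, is independent of $M$ and the first stage together. Since $S$ sees only a proper subset of the first-stage values, condition 2 follows. ∎

*Proof of Theorem 4.*

*Sufficiency.* Let $T$ be closed, and flag its complement in a complete record. Suppose that some flagged edge leaves an unreached node. Choose such an edge $g$ of least time $t$, with sender $v_t$. Let $H$ be the longest run of nodes ending at $v_t$ that is joined by unrecorded self-edges.

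No node of $H$ is reached, so none is an input node. Every edge of $\partial H$ is recorded, by completeness and the maximality of $H$. None of these edges is flagged. Indeed, a flagged edge leaving $H$ would contradict the choice of $t$. A flagged edge entering $H$ would have a reached sender, by the same choice, and so would reach $H$.

Hence $\partial H\subseteq T_{<t}$. By Lemma 5, $M\perp X_g\mid X_S$ whenever $T_{<t}\subseteq S\subseteq[n]_{\le t}$. So $g$ is idle over $T$, contradicting $g\notin T$. This proves sufficiency in (a).

Now suppose also that $T\in\Delta(X)$, and let $v_t$ be any unreached node. Since there are no orphans, its run $H$ again satisfies $\partial H\subseteq T$. Thus $M\perp X_{\partial H}$, and Lemma 5 gives $M\perp X(\mathcal Q(v_t))$. Flagging further edges only enlarges the set of reached nodes, so sufficiency in (b) follows.

*Necessity.* Let $U$ be the unflagged set of some record, with pattern $\Delta$.

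If $U$ is not closed, choose $g\notin U$ idle over $U$, and apply Lemma 7 with $G=\{g\}$. By Lemma 6, the unflagged set of the new system is again $U$. Unit $B$ receives no flagged edge, so none of its nodes is reached. Yet it sends the flagged edge $g$, violating Property 2.

If no closed member of $\Delta$ contains $U$, then the closure $T$ of $U$ is not in $\Delta$. Apply Lemma 7 with $G=T\setminus U$, and let the system run for one further step. Again no node of $B$ is reached. Its final memory contains $X_T$, which depends on $M$. This violates Property 1. ∎

*Proof of Theorem 3.* Primary flow depends only on $\Delta(X)$, so it satisfies Property 3. Its background $N$ belongs to $\Delta(X)$. If $k$ is idle over $N$, taking $S=N^{(k-1)}$ in Definition 5 shows that $k\in N$. So $N$ is closed, and Theorem 4 gives Properties 1 and 2.

Now let the times be distinct. By Theorem 4, both (a) and (b) follow if $N$ is the only closed member of $\Delta(X)$. Let $T$ be a closed member, and assume inductively that $T\cap[k-1]=N^{(k-1)}$.

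If $k\notin N$, then $N^{(k-1)}+k\notin\Delta(X)$, so $k\notin T$. Suppose instead that $k\in N$. By maximality of $N^{(k-1)}$, the only members of $\Delta(X)$ between $N^{(k-1)}$ and $[k]$ are $N^{(k-1)}$ and $N^{(k)}$. Hence $k$ is idle over $T$, and $k\in T$. ∎

**Remark.** Ties can leave a real choice. If $Z$ and $M\oplus Z$ are sent simultaneously and nothing precedes them, the closed members of the pattern are $\emptyset$, $\{1\}$ and $\{2\}$. Definition 4 is valid for every ordering of simultaneous edges. To avoid choosing an order, one may flag the complement of the closure of $\emptyset$. That closure lies in $\Delta(X)$, since it is built by adding idle edges one at a time.

### 4.2 Agreement with Counterfactual Influence

Call an edge *uninfluenced* if its transmission is almost surely a function of the intrinsic variables alone, and *influenced* otherwise. By [2], observations cannot always determine influence. The three properties do determine it in a broad class of systems.

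**Proposition 8.** *Suppose that each influenced recorded transmission either depends on $M$ by itself, or is a function of $M$ and of uninfluenced recorded transmissions of earlier times. Then every definition satisfying Properties 1–3 flags exactly the influenced edges, even if there are ties.*

*Proof.* Let $P$ be the set of uninfluenced recorded edges, so $P\in\Delta(X)$. We claim that $P_{<t_k}+k\notin\Delta(X)$ for every $k\notin P$. This is immediate under the first alternative. Under the second, membership would give $X_k\perp M\mid X_{P_{<t_k}}$. Then $X_k$ would be a function of $X_{P_{<t_k}}$ alone, hence uninfluenced.

Let $T\in\Delta(X)$ be closed, and assume $T_{<t}=P_{<t}$. By the claim, every $S\in\Delta(X)$ between $P_{<t}$ and $[n]_{\le t}$ lies inside $P$. Taking $S=T_{\le t}$ gives $T_t\subseteq P_t$. The same observation makes every edge of $P_t$ idle over $T$, so $P_t\subseteq T_t$. By induction $T=P$, and Theorem 4 applies. ∎

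This covers all deterministic circuits whose random inputs enter through recorded edges, however synergistic their computation.

## 5 Inferring Information Flow

### 5.1 The Observation Model

**Proposition 9.** *The following measurements are faithful. In (b) and (c), the noise vector $\xi$ is independent of $(M,X)$ and may be correlated across edges and times.*

*(a) Each $X_k$ passes independently through a channel that maps distinct input laws to distinct output laws.*

*(b) $Y_k=L_kX_k+\xi_k$, where the matrices $L_k$ are injective, and either the characteristic function of $\xi$ has no zeros or $\mathbb E e^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$.*

*(c) $Y_k=\langle w_k,X_k\rangle+\xi_k$, for almost every $(w_1,\dots,w_n)$ and every law of $\xi$, provided that $\mathbb E e^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$.*

The proof is in Appendix B. Part (a) includes Poisson counts, and spike detection with miss and false-alarm probabilities summing to less than one. By (c), one noisy scalar per edge suffices for bounded transmissions of any dimension. The experimenter need not know the channels, gains or noise law.

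### 5.2 Slow Sensors

A sensor with a slow impulse response mixes different times, and so falls outside Definition 3. The time at which flow begins can still be recovered.

A *link* is a sequence of edges, one at each time, from one unit to a different unit. Suppose that the record is complete and consists of links with real transmissions, observed as
$$Y_\ell(t)=\sum_{s\le t}h_\ell(t-s)X_\ell(s)+\xi_\ell(t),\qquad h_\ell(0)\ne0.$$
The filters are unknown, and one of the two conditions in Proposition 9(b) holds. Run Definition 4, but skip the remaining edges of a link once one of them is flagged. Call the time of that edge the *onset* of the link.

**Proposition 10.** *The onsets computed from $Y$ and from $X$ are equal. If $X(\mathcal Q(v_t))$ depends on $M$ and $v_0$ is not an input node, then a chain of links leads from an input unit to $v$, with strictly increasing onsets less than $t$.*

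*Proof.* Each tested set consists of an initial segment of every link. On such a set the filters form an invertible triangular matrix. The proof of Proposition 9(b) shows that the test has the same outcome for $X$ and $Y$. By induction the two runs coincide.

Let $v$ be a non-input unit with no incoming onset before $t$. We show by induction on $r\le t$ that it has no outgoing onset at time $r$. All its earlier communication lies in the background. Lemma 5, with $H=\{v_0,\dots,v_r\}$ and $S$ the current background, shows that each edge leaving $v_r$ joins the background. At $r=t$ it also gives $M\perp X(\mathcal Q(v_t))$.

So at a non-input unit, both an outgoing onset and a dependence on $M$ require an earlier incoming onset. Follow these onsets backwards. ∎

### 5.3 Hidden Nodes

Orphans provide a test for hidden communication that avoids the false alarms of Corollary 2(b).

**Corollary 11.** *Compute primary flow from a faithful measurement of any record, complete or not. If $v_t$ is an earliest unreached node that sends a flagged edge, then $v$ communicated with another unit over an unrecorded edge before time $t$.*

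*Proof.* Otherwise every edge of $\partial H$ is recorded, where $H$ is the run used in the proof of Theorem 4. That argument makes the flagged edge idle over $N$, although $N$ is closed. ∎

### 5.4 Detecting Information Flow

For random vectors with an arbitrary joint law, there is an independence test that almost surely errs only finitely often as independent trials accumulate [14]. The correct run of Definition 4 consists of $n$ fixed independence hypotheses. With this test, primary flow is therefore recovered exactly after finitely many trials, almost surely.

For spike data we can give the optimal rate. Let $M$ be uniform on $\{\pm1\}$ and let $X_k\in\{\pm1\}$. We observe $Y_k=\eta_kX_k$, where the $\eta_k$ are independent noise signs with unknown means at least $\rho>0$. Assume that each edge $k$ with primary flow has a witness $S\subseteq N^{(k-1)}$ with
$$|S|<r,\qquad \Big|\mathbb E\Big[MX_k\prod_{i\in S}X_i\Big]\Big|\ge\gamma.$$

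**Proposition 12.** *For $2\le r\le n/2$ and $0<\gamma,\rho\le1$, the number of trials necessary and sufficient to recover primary flow with probability $2/3$ throughout this class is*
$$\Theta\!\left(\frac{r\log(n/r)}{\gamma^2\rho^{2r}}\right).$$

The proof, a standard sparse-parity calculation, is in Appendix B.

## 6 Canonical Computational Examples

Proposition 8 determines the flow in each example.

**The one-time pad.** In Counterexample 1, only $M\oplus Z$ has primary flow. The path leads from $A$ to $B$, and the key generator is not an orphan.

**The butterfly network** [1, Sec. 6.1]. Take $M_1$ as the message and treat $M_2$ as intrinsic randomness. Primary flow lies exactly on the edges carrying $M_1$ or $M_1\oplus M_2$. The original definition also assigns $M_1$-information flow to some edges that carry only $M_2$.

**The Schalkwijk–Kailath scheme** [1, Sec. 6.3]. Alice's first transmission and all of Bob's estimates have primary flow. Alice's later corrections are functions of the channel noise alone, and have none. The earliest onset is therefore on the link from Alice to Bob, the direction in which the message is sent.

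## 7 Discussion

### 7.1 The Scope of the Uniqueness Theorem

Theorems 3 and 4 concern definitions that do not consult the wiring and that must work when memories are unrecorded. Property 3 includes faithful sensors that read only part of a transmission, and Lemma 6 uses them. We do not claim uniqueness if invariance is required only under additive noise.

Not needing the wiring is useful when nodes broadcast. All copies of a broadcast receive the same verdict under Definition 4, so each need be recorded only once. The flagged outputs then contain an information path in the true network, although they do not identify who hears whom.

### 7.2 Limitations and Future Directions

Primary flow says where the message travels. It does not measure how much an edge helps the receiver: Alice's corrections improve Bob's estimate without having primary flow. Conversely, a ciphertext whose key was recorded keeps its flow after the system discards that key.

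The path guarantee needs a complete record, and it does not cover sensors that mix different links. With hidden units, Corollary 11 gives a valid warning but need not detect them all.

Finally, invariance does not make weak effects easy to detect. By Proposition 12, the cost of noise in trials grows exponentially with the order of synergy. It remains open which assumptions on the node functions remove that cost.

## Appendix A: Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* If the partition exists, then $(M,Y_I)\perp(V,Y_J)$, which gives $M\perp V\mid Y$ for all covariances. Conversely, suppose that $M\perp V\mid Y$ for a set of covariances that is not null. We construct the partition.

*Tilted laws.* Let $y=(y_i)$ be real vectors and $\Lambda=(\Lambda_i)$ positive definite matrices. For a random variable $R$ bounded in absolute value by a polynomial in $\|X\|$, put
$$\Phi_R(y,\Lambda)=\mathbb E\Big[R\exp\sum_i\Big(y_i^{\top}X_i-\tfrac12X_i^{\top}\Lambda_iX_i\Big)\Big].$$
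The integrand is uniformly bounded on a complex neighborhood of each parameter value. So $\Phi_R$ is real-analytic on the connected parameter domain, and we may differentiate under the expectation. For fixed $\Lambda$ it is entire in $y$. Write
$$\langle R\rangle=\Phi_R/\Phi_1,\qquad c(R,R')=\langle RR'\rangle-\langle R\rangle\langle R'\rangle.$$

By Bayes' rule, $\langle R\rangle$ is the conditional expectation given $Y$ when $\Lambda_i=\Sigma_i^{-1}$ and $y_i=\Lambda_iY_i$. Let $f=f(M)$ and $g=g(V)$ be bounded. Since $Y$ has a positive density, conditional independence at $\Lambda$ gives $c(f,g)=0$ for all $y$. A nonzero analytic function has a null zero set. Hence $c(f,g)\equiv0$ in $(y,\Lambda)$.

*A differential identity.* Fix $i$ and $u\in\mathbb R^{d_i}$, and put $L=u^{\top}X_i$. Let $\partial$ be differentiation in $y_i$ along $u$, and $\partial'$ differentiation in $\Lambda_i$ along $uu^{\top}$. Direct calculation gives
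$$\partial\langle R\rangle=c(R,L),\qquad \partial'\langle R\rangle=-\tfrac12c(R,L^2),\qquad \partial^2\langle R\rangle=c(R,L^2)-2\langle L\rangle c(R,L).$$
So the operator $\mathcal L=2\partial'+\partial^2+2\langle L\rangle\partial$ annihilates every $\langle R\rangle$. By the product rule,
$$\mathcal L\,c(R,R')=-2\,c(R,L)\,c(R',L).\tag{3}$$
By analyticity, $c(R,R')\equiv0$ implies $c(R,L)\equiv0$ or $c(R',L)\equiv0$.

*The partition.* Let $I$ be the set of $i$ such that $c(f,u^{\top}X_i)\not\equiv0$ for some bounded $f(M)$ and some $u$. Let $J$ be its complement. Let $R'$ be a bounded function of $V$ or a coordinate of $X_J$. Then $c(f,R')\equiv0$ for every $f$.

Fix $i\in I$ and a corresponding $f$. The vectors $u$ with $c(f,u^{\top}X_i)\equiv0$ form a proper subspace. For $u$ outside it, (3) gives $c(R',u^{\top}X_i)\equiv0$. By linearity this holds for every $u$.

It follows that $\log\Phi_1$ has vanishing mixed derivatives between $y_I$ and $y_J$. Also, $\langle f\rangle$ does not depend on $y_J$, $\langle g\rangle$ does not depend on $y_I$, and $\langle fg\rangle=\langle f\rangle\langle g\rangle$. Therefore, at each $\Lambda$,
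$$\Phi_{fg}(y_I,y_J)\,\Phi_1(0,0)=\Phi_f(y_I,0)\,\Phi_g(0,y_J).$$
Continue this identity to $y=\mathrm i\omega$, and let $\Lambda\to0$. Dominated convergence yields
$$\mathbb E\big[fg\,e^{\mathrm i\omega^{\top}X}\big]=\mathbb E\big[f\,e^{\mathrm i\omega_I^{\top}X_I}\big]\,\mathbb E\big[g\,e^{\mathrm i\omega_J^{\top}X_J}\big].$$
As $f$, $g$ and $\omega$ are arbitrary, $(M,X_I)\perp(V,X_J)$.

Finally, adding independent Gaussian noise to $V$ multiplies $\mathbb E[f(M)e^{\mathrm i\omega^{\top}V}\mid Y]$ by a nonzero factor that depends only on $\omega$. This does not affect conditional independence. ∎

*Proof of Corollary 2.* For (a), if the partition exists, then $(M,Y_I)\perp Y_J$. So $M\perp Y_e\mid Y_S$ for every set $S$ of edges of time $t$. If it does not exist, apply Theorem 1 with $V=X_e$, conditioning on all other edges of time $t$.

For (b), the test asks whether $M$ is independent of the measurements of time $t+1$ given those of time $t$. Apply Theorem 1 with $V$ the transmissions of time $t+1$. A partition would imply $M\perp V$.

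Only finitely many exceptional null sets occur in (a) and (b). ∎

## Appendix B: Proofs from Section 5

*Proof of Proposition 9.* For each $S\notin\Delta(X)$, choose a bounded $f$ with $\mathbb Ef(M)=0$ such that the signed measure $\nu(\cdot)=\mathbb E[f(M)\mathbf 1\{X_S\in\cdot\}]$ is nonzero. We must show that its counterpart for $Y_S$ is nonzero.

(a) A channel that is injective on laws is injective on finite signed measures. Indeed, a signed measure mapped to zero has total mass zero, so it is a multiple of a difference of two laws.

Apply the channels one coordinate at a time. At each step, fix a measurable set in the other coordinates for which the resulting signed measure on the current coordinate is nonzero. Its image is nonzero, so the joint measure remains nonzero.

(b) Let $\psi$ be the Fourier transform of $\nu$, and $\varphi$ the characteristic function of $\xi_S$. Write $Y_S=LX_S+\xi_S$, with $L$ injective. The transform for $Y_S$ is $\psi(L^{\top}\omega)\varphi(\omega)$, and $L^{\top}$ is surjective. This settles the case where $\varphi$ has no zeros. Under the moment condition, $\psi\circ L^{\top}$ is analytic and nonzero. It therefore cannot vanish on a whole neighborhood of $0$, and $\varphi\neq0$ near $0$.

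(c) Since $\psi$ is analytic and nonzero, $\psi(w_S)\ne0$ for almost every $w$. For such $w$, the analytic function $a\mapsto\psi(aw_S)$ is nonzero at arbitrarily small $a$. Hence so is the transform for $Y_S$ at $(a,\dots,a)$, which equals $\psi(aw_S)\varphi(a,\dots,a)$. There are finitely many sets $S$. ∎

*Proof of Proposition 12.* Put $\beta=\gamma\rho^r$.

*Upper bound.* Estimate $\mathbb E[M\prod_{i\in S}Y_i]$ for all nonempty $S$ of size at most $r$. There are at most $(en/r)^r$ such sets. By Hoeffding's inequality, if the number of trials satisfies
$$m\ge8\beta^{-2}\big(r\ln(en/r)+\ln6\big),$$
then all errors are less than $\beta/2$ with probability at least $2/3$.

Go through the edges in order. Flag $k$ if the estimate for $S+k$ has magnitude at least $\beta/2$ for some subset $S$ of the current background with $|S|<r$. If the earlier decisions are correct, all these expectations vanish when $k$ has no primary flow. When it has, one of them has magnitude at least $\beta$. So every decision is correct.

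*Lower bound.* Let all noise means equal $\rho$. Under the null law, $M,X_1,\dots,X_n$ are independent uniform signs, and nothing has primary flow. For each of the $K=\binom{n-1}{r-1}$ sets $S\subseteq[n-1]$ of size $r-1$, consider the law with relative density $1+\gamma MX_n\prod_{i\in S}X_i$. It belongs to the class, and only edge $n$ has primary flow. The observed relative density is $1+\beta MY_n\prod_{i\in S}Y_i$.

By orthogonality of parities, the uniform mixture of the $m$-trial alternatives has $\chi^2$-divergence $((1+\beta^2)^m-1)/K$ from the null. Success probability $2/3$ requires total variation at least $1/3$, and hence divergence at least $4/9$. Using $K\ge(n/r)^{r/2}$, we obtain
$$m\beta^2\ge\ln(1+4K/9)\ge\tfrac49\ln K\ge\tfrac29\,r\ln(n/r).\qquad∎$$
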